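# DETECTING NONUNIFORMITY ON A SQUARE WITH KERNEL ESTIMATES OF THE INTERPOINT DISTANCE DENSITY

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: Spatial statistics, Bartlett's distribution, U-statistics, lower bounds, kernel selection.

## ABSTRACT

Frees showed that a kernel estimate of the density of the distance between two observations can converge at the rate $n^{-1/2}$. His first application checks a point pattern in the unit square for uniformity by comparing this estimate with Bartlett's reference density. He left the choice of kernel and bandwidth open. This paper determines how sensitive that choice can make the comparison.

For independent observations with a bounded density on the square, and departures from uniformity measured by Lipschitz test functions, the answer is $n^{-3/10+o(1)}$. We construct departures of any size $o(n^{-3/10}(\log n)^{-3/20})$ under which every standardized kernel estimate behaves asymptotically as it does under uniformity, whatever the kernel, bandwidth and point of evaluation. Conversely, for each $\eta>0$, a kernel depending on $n$ detects all departures of size $n^{-3/10+\eta}$. We also show that $3/10$ is the critical exponent for the stability with which Bartlett's density identifies the uniform distribution on the square. The exponent depends on the window: on a disc, one fixed unbounded kernel attains $n^{-1/2}$.

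# 1. INTRODUCTION AND BACKGROUND

## 1.1 Introduction

Let $X_1,\ldots,X_n$ be independent points with density $f$ on $Q=[0,1]^2$, and let $h_f$ be the density of $|X_1-X_2|$. Frees (1993, 1994) estimated $h_f$ by

$$h_n(t)=\binom n2^{-1}\sum_{i<j}\frac1{b_n}\,w\!\left(\frac{t-|X_i-X_j|}{b_n}\right) \tag{1.1}$$

and gave conditions for root-$n$ asymptotic normality. For the locations of 62 redwood seedlings, he compared $h_n$ with the density $h_0$ that Bartlett (1964) had calculated for uniform points.

An accurate estimate of $h_f$ is useful for this purpose only if nonuniformity of $f$ shows up in $h_f$. We ask how large a departure from uniformity can go unnoticed, and how much can be gained by choosing $w$ and $b_n$ well.

## 1.2 Background on Interpoint Distances

Giné and Mason (2007) extended Frees's limit theorem to several function norms. Limit theory for statistics based on short distances was developed by Jammalamadaka and Janson (1986). Yang and Modarres (2017) proposed tests of uniformity based on fixed functions of all the distances.

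The closest work to ours is that of Ebner, Nestmann and Schulte (2020), whose short-distance tests are consistent against fixed alternatives. The underlying fact is that $h_f(t)/(2\pi t)\to\int f^2$ as $t\to0$, and that $\int f^2>1$ unless $f$ is uniform. Thus $h_0$ identifies the uniform density among bounded densities on $Q$. To our knowledge, neither the stability exponent of this identification nor the best detection rate over all kernels has been determined before.

Exact nonidentifiability occurs in related settings. Baddeley and Silverman (1984) constructed a dependent point process with the second-order properties of a Poisson process. Mémoli and Needham (2022) constructed noncongruent curves with the same distance distribution.

## 1.3 Pair Statistics

Fix $M\ge2$, and let $\mathcal F$ be the class of densities on $Q$ bounded by $M$. The subscript 0 refers to the uniform density. We measure departures in the locations and in the distances by

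$$d(f)=\sup_\phi\int_Q\phi\,(f-1),\qquad \chi(f)=\left(\int_0^{\sqrt2}\frac{(h_f-h_0)^2}{h_0}\right)^{1/2}. \tag{1.2}$$

The supremum is over functions on $\mathbb R^2$ that have Lipschitz constant at most one and vanish outside $Q$. Dropping the last requirement gives the Wasserstein distance. Our results for the square hold for either definition, with the same proofs.

For a function $W$ with $0<\mathrm{Var}_0\,W(|X_1-X_2|)<\infty$, define the *pair statistic* and its standardized version,

$$U_n(W)=\binom n2^{-1}\sum_{i<j}W(|X_i-X_j|),\qquad S_n(W)=\frac{U_n(W)-E_0U_n(W)}{(\mathrm{Var}_0\,U_n(W))^{1/2}}. \tag{1.3}$$

This class contains (1.1) for every bounded kernel, every bandwidth and every $t$, unless the estimate is constant. It also contains the values of the empirical distribution function of the distances, and linear combinations of all of these.

Section 2 contrasts the disc with the square. The main results are in Section 3, and Section 4 concludes. Proofs are in the two appendices.

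# 2. TWO MOTIVATING EXAMPLES

## 2.1 A Circular Window

On a disc, nothing is lost in rate by using a pair statistic.

**Proposition.** Replace $Q$ by the unit disc, and the uniform density by $1/\pi$, in the definitions of Subsection 1.3. Let $W(t)=t^2/2-\log t$. If $n^{1/2}a_n\to\infty$, there are $c_n$ such that the test rejecting when $S_n(W)>c_n$ has size tending to zero and power tending to one, uniformly over $f\in\mathcal F$ with $d(f)\ge a_n$.

The reason is that $E_0W(|z-X_1|)$ is constant for $z$ in the disc. This is the classical equilibrium property of the disc in a quadratic field; see Saff and Totik (1997).

## 2.2 A Concealed Trend in the Square

Let $v_0$ be smooth and odd under reflection in the center of $Q$. The trend $f=1+av_0$ has $d(f)$ of order $a$, but changes $h_f$ only by order $a^2$. Our construction cancels most of this change too. The following account is a heuristic guide to Appendix A.

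The trend creates too many short distances. Their number can be reduced by moving mass of order $a^2$ toward the boundary, where points have fewer neighbors. However, a layer of mass along one side is visible in $h_f$ near $t=1$, because the opposite side is parallel to it.

A layer of thickness $s$ behaves differently within distance $s^{1/2}$ of a corner. There, a unit circle centered in the layer runs past the end of the opposite side before it separates from that side. Positive and negative layers in this region can be balanced so that they alter the short distances and nearly cancel at $t=1$.

The region has area $s^{3/2}$, so keeping $f$ nonnegative requires $a^2\lesssim s^{3/2}$. The discrepancy that remains is $\chi(f)\approx a^2s$, and the smallest admissible $s$ gives $\chi(f)\approx a^{10/3}$.

The same square-root scale governs the exceptional decay of circular averages of the Fourier transform of a square, studied by Brandolini, Colzani and Travaglini (1997).

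# 3. PROPERTIES OF PAIR STATISTICS ON THE SQUARE

We first state the deterministic result.

**Theorem 1.**

(a) For each $0<\eta<3/10$ there is a constant $C$ such that $d(f)\le C\chi(f)^{3/10-\eta}$ for all $f\in\mathcal F$.

(b) There is $c>0$ such that, for each sufficiently small $\varepsilon>0$, some $f\in\mathcal F$ satisfies

$$\chi(f)\le\varepsilon,\qquad d(f)\ge c\,\varepsilon^{3/10}\big(\log(1/\varepsilon)\big)^{-3/20}.$$

A small value of $\chi(f)$ controls the mean of a pair statistic. The next theorem controls its whole distribution, with one sequence of alternatives serving for all kernels.

**Theorem 2.** Let $0<a_n=o(n^{-3/10}(\log n)^{-3/20})$. For large $n$ there are $f_n\in\mathcal F$ with $d(f_n)\ge a_n$ and the following property. A uniform sample and a sample from $f_n$ can be defined on one probability space so that their standardized statistics $S_n$ and $S_n'$ satisfy

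$$\sup_W\ E\big(S_n'(W)-S_n(W)\big)^2\to0. \tag{3.1}$$

*Remarks:* For any $W_n$, any $c_n$ and any fixed $\delta>0$, (3.1) gives

$$P_{f_n}(|S_n(W_n)|>c_n+\delta)\le P_0(|S_n(W_n)|>c_n)+o(1).$$

Any joint null limit law of a fixed number of standardized pair statistics is also their limit law under $f_n$. By the triangle inequality in $L^2(\mu_n)$, the same holds for $\int(h_n-E_0h_n)^2\,d\mu_n$ divided by its null mean, for any finite measures $\mu_n$ making that mean positive and finite. In contrast, the average of $v_0(X_i)$ detects these alternatives as soon as $n^{1/2}a_n\to\infty$.

*Remarks on the Resampling Estimator:* The proof shows that (3.1) also holds for Frees's resampling estimator, with any number of resamples.

The exponent in Theorem 2 cannot be improved.

**Theorem 3.** For each $\eta>0$ there are smooth functions $W_n$ such that the test rejecting when $S_n(W_n)>\log n$ has size tending to zero and power tending to one, uniformly over $f\in\mathcal F$ with $d(f)\ge n^{-3/10+\eta}$.

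*Remarks on the Choice of Kernel:* Every smooth $W$ on $[0,\sqrt2]$ gives a statistic of the form (1.1), with a smooth, compactly supported $w$ of integral one. The kernel of Theorem 3 depends on $n$ and is designed for testing. It has a resolution of about $n^{-2/5}$, and it combines short distances with distances close to the side length of the square. The second group cancels the main boundary effect of the first.

When the distances are independent, the lower bound extends to all tests.

**Corollary.** Suppose that the data are $R$ independent draws from $h_f$, and that uniformity is tested against $\{f\in\mathcal F:d(f)\ge a_R\}$. If $a_R=o((R\log R)^{-3/20})$, every test has worst-case power at most its size plus $o(1)$. If $a_R=R^{-3/20+\eta}$ with $\eta>0$, some test has size tending to zero and worst-case power tending to one.

# 4. SUMMARY AND CONCLUDING REMARKS

For bounded densities on the square, the best detection rate obtainable from a standardized kernel estimate of the distance density is $n^{-3/10+o(1)}$. The factor $n^{o(1)}$ is not determined here, nor is the exponent for windows other than the square and the disc.

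Theorem 2 does not cover edge corrections that use the locations themselves. It also does not cover arbitrary functions of the full list of distances, which generically determines the point pattern up to congruence (Boutin and Kemper, 2004).

## APPENDIX A. PROOFS OF THE LOWER BOUNDS

Throughout, $c$ and $C$ are positive constants that may change from line to line, $0<s<1/2$, and $\ell=\log(1/s)$. A U-statistic with symmetric kernel $\Delta$ of order two has variance

$$\frac{4(n-2)\,\mathrm{Var}\,E(\Delta\mid X_1)+2\,\mathrm{Var}\,\Delta}{n(n-1)}. \tag{A.1}$$

In this appendix we use the squared distance $u=t^2\in[0,2]$, and regard $W$ as a function of $u$. Functions on $Q$ are extended by zero. For a finite signed measure $p$ and a bounded function $q$ on $Q$, the image of $p\otimes q$ under $|z-z'|^2$ has density

$$B(p,q)(u)=\frac12\int\!\!\int_0^{2\pi}q(z+\sqrt u\,e^{i\theta})\,d\theta\,p(dz). \tag{A.2}$$

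Put $Lv=B(1,v)$ and $B_0=B(1,1)$. The function $B_0$ is $\pi$ times the circular average of $(1-|x|)_+(1-|y|)_+$, so $B_0(u)\asymp(2-u)^3$ on $[0,2]$. With $\|k\|_*^2=\int k^2/B_0$, we have

$$\chi(1+v)=\|2Lv+B(v,v)\|_*. \tag{A.3}$$

Let $u_1,u_2,u_3,u_4$ be the squared distances from $z=(x,y)$ to $(0,0),(1,0),(0,1),(1,1)$. If $Y$ is uniform on $[0,1]$, then $(y-Y)^2$ has density

$$e_y(\tau)=\tau_+^{-1/2}\Big[1-\tfrac12I(\tau>y^2)-\tfrac12I(\tau>(1-y)^2)\Big],$$

where $\tau_+^{-1/2}=0$ for $\tau\le0$. Differentiating $\int_QW(|z-z'|^2)\,dz'$ in $x$, and then in $y$, gives two identities:

$$L(-\partial_x\psi)(u)=\iint\psi\,\big[e_y(u-x^2)-e_y(u-(1-x)^2)\big]\,dx\,dy, \tag{A.4}$$

$$\int W\,L(\partial_x\partial_y\psi)\,du=\iint\psi\,\big[W(u_1)-W(u_2)-W(u_3)+W(u_4)\big]\,dx\,dy. \tag{A.5}$$

Both hold for $\psi\in C^2(\mathbb R^2)$ vanishing outside $Q$. The second says that $L(\partial_x\partial_y\psi)$ is a signed sum of the marginal densities of $\psi$ under $u_1,\ldots,u_4$.

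We first solve $Lv=k$ exactly when $k$ vanishes to high order at both endpoints. This requires a uniqueness statement.

**Lemma A.1.** If $W\in C^\infty(0,2)$ and $W(u_1)+W(u_4)=W(u_2)+W(u_3)$ throughout the open square, then $W$ is affine.

PROOF OF LEMMA A.1: We obtain analyticity by the elimination method of web geometry (Blaschke and Bol, 1938). On the triangle $0<y<\min(x,1-x)$, the four gradients $\nabla u_i$ are pairwise nonparallel. The cubes of the corresponding linear forms are therefore linearly independent. Taking all third derivatives of the equation expresses each $W'''(u_i)$ as a linear combination of $W''(u_1),\ldots,W''(u_4)$ with analytic coefficients. Along each line segment, these four functions thus satisfy a linear differential system with analytic coefficients. Since $u_1$ ranges over $(0,1)$ and $u_4$ over $(1/2,2)$, $W$ is analytic on $(0,2)$.

Differentiating the equation once in $x$ gives

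$$x\,[W'(u_3)-W'(u_1)]+(1-x)\,[W'(u_4)-W'(u_2)]=0.$$

At $x=1/2$, this says that the even analytic function $\Phi(y)=W'(1/4+y^2)$ satisfies $\Phi(y)=\Phi(1-y)$. Hence $\Phi$ extends to an analytic function of period one on $\mathbb R$. The formula $W'(u)=\Phi((u-1/4)^{1/2})$ then extends $W'$ analytically to $(0,\infty)$.

Letting $x\to0$ shows in the same way that $W'(1+y^2)=\Phi((y^2+3/4)^{1/2})$ has period one. Replace $y$ by $y+j$ and let the integer $j$ tend to infinity. This yields $W'(1+y^2)=\Phi(y)$, so $W'(u+3/4)=W'(u)$ for $u\ge1/4$. But $W''(u)=O(u^{-1/2})$ as $u\to\infty$, because $\Phi'$ is bounded. Therefore $W''=0$. ■

Let $\mathcal V$ be the space of bounded functions on $Q$ with integral zero. Let $\mathcal E$ be the Banach space of $k\in C^{20}[0,2]$ whose derivatives of orders $0,\ldots,20$ vanish at both endpoints.

**Lemma A.2.** If $k\in\mathcal E$ and $\int k=0$, then $k=Lv$ for some $v\in\mathcal V$ with $\|v\|_\infty\le C\|k\|_{\mathcal E}$.

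PROOF OF LEMMA A.2: We first solve the equation up to a compact error, in three bounded linear steps. Fix $q\in C_c^\infty(-1/4,1/4)$ with $\int q=1$.

*Near $u=2$.* Use $\epsilon=2-u_4$ and $\zeta=x-y$ as coordinates near the origin. For $\epsilon>0$ let

$$\psi\,dx\,dy=k(2-\epsilon)\,\epsilon^{-1}q(\zeta/\epsilon)\,d\epsilon\,d\zeta,$$

multiplied by a smooth cutoff in $\epsilon$ that equals one near zero and has small support. Then $\psi$ is supported in $Q$, and its derivatives of order $j\le20$ are $O(|z|^{19-j})$.

The $u_4$-marginal of $\psi$ equals $k$ near 2. The $u_2$- and $u_3$-marginals are $C^{18}$ and supported near 1. The $u_1$-marginal, $\frac12\int\psi(\sqrt u\,e^{i\theta})\,d\theta$, has $j$th derivative $O(u^{19/2-j})$. So $k_1=k-L(\partial_x\partial_y\psi)$ is $C^9$ and vanishes near 2, and its derivatives of orders $0,\ldots,9$ vanish at 0.

*Near $u=0$.* Take $\psi=p(x)q(y-1/2)$, where

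$$p(x)=\frac{2x}\pi\int_0^{x^2}k_1'(x^2-\tau)\,\tau^{-1/2}\,d\tau$$

for $0\le x\le1/4$, and $p$ is cut off smoothly before $1/2$. For $u<1/16$, (A.4) and Abel's inversion formula give

$$L(-\partial_x\psi)(u)=\int p(x)(u-x^2)_+^{-1/2}\,dx=k_1(u).$$

Also $\partial_x\psi\in C^2(\mathbb R^2)$, and its support avoids the corners. By (A.2), the new remainder is $C^2$ and supported in a fixed compact subset of $(0,2)$.

*The interior.* Given $u_0\in(0,2)$, choose an interior point of $Q$ with $u_1=u_0$ and $x\ne y$. Near this point, $(u_1,u_i)$ are coordinates for each $i\ne1$. Choose a smooth $q_0$, supported there, whose $u_1$-marginal equals one near $u_0$. If $k_2\in C^2$ is supported near $u_0$, then $\psi=k_2(u_1)q_0$ satisfies

$$L(\partial_x\partial_y\psi)(u)=k_2(u)+\int J(u,u')k_2(u')\,du',\qquad J\in C_c^\infty((0,2)^2). \tag{A.6}$$

Apply this to the remainder, using a finite partition of unity.

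The three steps give a bounded map $P:\mathcal E\to\mathcal V$ such that $LP$ is the identity plus a compact operator on $\mathcal E$. Thus $\mathcal R=\mathcal E\cap L\mathcal V$ contains a closed subspace of finite codimension, and so is closed.

Let $W\in\mathcal E^*$ annihilate $\mathcal R$, and regard it as a distribution on $(0,2)$. By (A.6), $W$ is a smooth function. By (A.5) and Lemma A.1, it is affine. Now take a smooth $v\in\mathcal V$, supported in the open square, with $\int|z-(\frac12,\frac12)|^2v(z)\,dz\ne0$. Then $Lv\in C_c^\infty(0,2)$, $\int Lv=0$ and $\int u\,Lv\,du\ne0$. Hence $W$ is constant.

Since $C_c^\infty(0,2)$ is dense in $\mathcal E$, it follows that $\mathcal R=\{k\in\mathcal E:\int k=0\}$. The norm bound follows from the open mapping theorem, applied to the closed subspace $\{(v,k):Lv=k\}$ of $\mathcal V\times\mathcal E$. ■

Every $v\in\mathcal V$ has $Lv(0)=0$, so a target with $k(0)\ne0$ can only be approximated. The next lemma constructs the corner layers that do this.

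Call $k$ *regular* if $\int k\,du=0$, the function $t\mapsto k(t^2)$ belongs to $C^{42}[0,\sqrt2]$, and its derivatives of orders $0,\ldots,42$ vanish at $\sqrt2$. Write $[k]$ for the $C^{42}$ norm of this function.

Fix a smooth cutoff $\beta$ equal to one on $[0,1/20]$ and zero on $[1/10,\infty)$. Put $\tilde x=1-(1-x)^2$ and $r=\tilde x/y^2$. For $\kappa_j\in C_c^\infty(0,1)$, define on $Q$

$$\psi_j=2(1-x)\,y^{2j-1}\kappa_j(r)\,\beta(y),\qquad \psi_{j,s}=\big(1-\beta(y/\sqrt s)\big)\psi_j,\qquad v_{j,s}=-\partial_x\psi_{j,s}.$$

**Lemma A.3.** For $0\le j\le41$ there are $\kappa_j$ and a regular $k_j$, not depending on $s$, such that $k_j(t^2)=t^j+O(t^{j+1})$ as $t\to0$ and

$$\|Lv_{j,s}-k_j\|_*\le Cs\,\ell^{1/2}.$$

PROOF OF LEMMA A.3: Write $\psi=\psi_j$ and $\kappa=\kappa_j$, and note that $\psi\,dx\,dy=y^{2j+1}\kappa(r)\beta(y)\,dr\,dy$. Define $k_j$ as the right side of (A.4). It has integral zero. Expanding $e_y$ gives $k_j=T_0-T_1-T_2-T_3+T_4$, where

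$$T_0=\iint\psi\,(u-x^2)_+^{-1/2},\qquad T_i=\tfrac12\iint\psi\,(u-x^2)^{-1/2}I(u_i<u)\quad(i=1,3),$$

$$T_2=\iint\psi\,(u-1+\tilde x)_+^{-1/2}\big[1-\tfrac12I(u_2<u)\big],\qquad T_4=\tfrac12\iint\psi\,(u-1+\tilde x)^{-1/2}I(u_4<u).$$

*The term $T_0$.* The function $p(x)=\int\psi\,dy$ is smooth on $[0,\infty)$. Near zero it equals $(1-x)\tilde x^j\int\kappa(r)r^{-j-1}\,dr$. Hence $T_0=\int_0^{\pi/2}p(t\sin\theta)\,d\theta$ is smooth in $t\ge0$. It equals $t^j+O(t^{j+1})$ if $\int\kappa(r)r^{-j-1}\,dr$ has a suitable nonzero value.

*The terms $T_1,T_3,T_4$.* For fixed $r$ we have $x=1-(1-ry^2)^{1/2}$. Each of $\sqrt{u_1}$, $u_3$ and $u_4$ is then analytic in $y\in[0,1/5]$, with nonvanishing derivative. Each indicator therefore cuts the $y$-integral at a point depending smoothly on $(t,r)$. These terms can fail to be smooth only when that point is $y=0$, which happens at $u=0$, $1$ and $2$, respectively.

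Substituting $y=ty'$ shows that $T_1$ is $t^{2j+1}$ times a smooth function of $t\ge0$. Near $u=1$, $T_3$ differs by a smooth function from

$$-\tfrac12\iint\psi\,(u-x^2)^{-1/2}I(u_3\ge u),$$

which vanishes for $u\ge1$. For $u\ge3/2$, the five terms combine to give

$$k_j(u)=-\tfrac12\iint\psi\,(u-1+\tilde x)^{-1/2}I(u_4\ge u). \tag{A.7}$$

In each of the last two displays, for $u$ just below 1 or 2 respectively, the $y$-integral runs from zero to an analytic function of $(u,r)$. Its Taylor coefficients in $u$ at 1 or 2 are polynomials in $r$. This is because $x$ is a power series in $ry^2$, while $u_3=1-2y+O(y^2)$ and $u_4=2-2y+O(y^2)$.

Require $\kappa$ to be orthogonal to all polynomials up to a sufficiently high degree, including constants. Then $T_3$ is $C^{42}$, and the derivatives of $k_j$ of orders $0,\ldots,42$ vanish at 2.

*The term $T_2$.* Put $\tau=u-1$ and $F(\sigma)=\sigma_+^{-1/2}[1-\frac12I(\sigma>1)]$. Then

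$$T_2=\int_0^\infty\beta(y)\,y^{2j}\,\Gamma(\tau/y^2)\,dy,\qquad \Gamma(\sigma)=\int\kappa(r)F(\sigma+r)\,dr.$$

The function $\Gamma$ is smooth, with $\Gamma^{(i)}(\sigma)=O((1+|\sigma|)^{-i-1/2})$. So $T_2$ is $C^j$, and for $\pm\tau>0$,

$$T_2^{(j+1)}=c_\pm|\tau|^{-1/2}-\int_0^\infty(1-\beta(y))\,y^{-2}\,\Gamma^{(j+1)}(\tau/y^2)\,dy,$$

where $c_\pm=\frac12\int_0^\infty\Gamma^{(j+1)}(\pm\sigma)\sigma^{-1/2}\,d\sigma$. The integral in the display is smooth on all of $\mathbb R$. Thus $T_2$ is smooth if $c_+=c_-=0$.

We have $\Gamma^{(j+1)}(\sigma)=(-1)^{j+1}\int\kappa^{(j+1)}(r)F(\sigma+r)\,dr$. For $0<r<1<A$,

$$\int_0^\infty\frac{F(r-\sigma)}{\sqrt\sigma}\,d\sigma=\pi,\qquad \int_0^A\frac{F(r+\sigma)}{\sqrt\sigma}\,d\sigma=\sinh^{-1}\sqrt{\frac Ar}+\sinh^{-1}\sqrt{\frac{1-r}r}.$$

The first formula gives $c_-=0$. With the second, integrating by parts in $r$ and letting $A\to\infty$ gives

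$$c_+=-\frac14\int\kappa(r)\,\frac{d^j}{dr^j}\left[\frac{1+(1-r)^{-1/2}}r\right]dr.$$

The function multiplying $\kappa$ is unbounded at $r=1$, and $r^{-j-1}$ is unbounded only at $r=0$. These two functions and the monomials are therefore linearly independent on $(0,1)$. So some $\kappa$ meets all of our finitely many linear conditions, and $k_j$ is regular with the stated expansion.

*The truncation error.* The difference $k_j-Lv_{j,s}$ is the right side of (A.4) for $\psi^*=\psi\,\beta(y/\sqrt s)$. This function is supported where $y\le\sqrt s$ and $x\le\tilde x\le s$, and $\int|\psi^*|\,dy\le C$. Since $0\le e_y(\tau)\le\tau_+^{-1/2}$, the difference is bounded by

$$C\int_0^s(u-x^2)_+^{-1/2}\,dx+C\int_0^s(u-1+\tilde x)_+^{-1/2}\,d\tilde x\le\frac{Cs}{(s^2+u)^{1/2}}+\frac{Cs}{(s+|u-1|)^{1/2}}.$$

The interval $[0,3/2]$ therefore contributes at most $Cs^2\ell$ to its squared norm.

For $u=2-\epsilon\ge3/2$, use (A.7) with $\psi^*$ in place of $\psi$. The indicator there is $I(2y-y^2+\tilde x\le\epsilon)$. Because $\int\kappa=0$, we may subtract from the factor multiplying $\psi^*$ its value at $\tilde x=0$. Since $0\le\tilde x\le y^2$, what remains of that factor is at most

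$$Cy^2I(y\le\epsilon)+C\,I(\epsilon/2\le y\le\epsilon/2+\epsilon^2/2).$$

Integrating against $y\,dy$ over $y\le\sqrt s$ gives at most $C\min(\epsilon,\sqrt s)^3$. Finally, $\int\min(\epsilon,\sqrt s)^6\epsilon^{-3}\,d\epsilon\le Cs^2$. ■

All the functions $\psi_{j,s}$ are supported in a cusp

$$\mathcal C=\{cy^2\le x\le y^2,\ \ \sqrt s/20\le y\le1/10\}.$$

There $|\psi_{j,s}|+|\partial_y\psi_{j,s}|\le Cy^{-2}$ and $|v_{j,s}|\le Cm$, where $m=y^{-3}I_{\mathcal C}$. Direct integration gives

$$\|m\|_1\le C\ell,\qquad\|m\|_2\le Cs^{-3/4},\qquad\|m\|_\infty\le Cs^{-3/2}. \tag{A.8}$$

Given a regular $k$, choose $\mu_0,\ldots,\mu_{41}$ successively so that $k-\sum\mu_jk_j=O(t^{42})$ at zero. The $i$th derivative of this remainder in $u$ is $O(t^{42-2i})$ for $i\le20$. So the remainder belongs to $\mathcal E$, and by Lemma A.2 it equals $L\bar v$ for some $\bar v\in\mathcal V$. We have obtained an *approximate solution*

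$$v=\bar v+\sum_j\mu_jv_{j,s}\in\mathcal V,\qquad\|\bar v\|_\infty+\sum_j|\mu_j|\le C[k],\qquad\|Lv-k\|_*\le Cs\,\ell^{1/2}[k]. \tag{A.9}$$

Now fix a nonzero smooth $v_0$, supported in the open square and odd under reflection in its center. By symmetry, $Lv_0=0$. By (A.2), $B(p,v_0)$ is regular, and $[B(p,v_0)]$ is at most a constant times the total variation of $p$.

Let $v_1$ be the approximate solution for $k=-B(v_0,v_0)/2$. Let $v_2$ be the approximate solution for $k=-B(v_1,v_0)$, for which $[k]\le C\ell$. For $0<a\le s^{3/4}$, set

$$v_*=v_1+av_2,\qquad v=av_0+a^2v_*,\qquad f=1+v. \tag{A.10}$$

Since $a\ell\le C$, the function $v_*$ has the form in (A.9) with bounded $\bar v$ and $\mu_j$. In particular, $|v_*|\le C(1+m)$.

**Lemma A.4.** For sufficiently small $s$, the functions in (A.10) satisfy

$$\|v\|_\infty\le C(a+a^2s^{-3/2}),\qquad d(f)\ge ca,\qquad\|2Lv+B(v,v)\|_*\le Ca^2s\,\ell^{1/2}.$$

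PROOF OF LEMMA A.4: The first bound follows from (A.8). For the second, take $\phi$ proportional to $v_0$ and use $\int v_0v\ge a\|v_0\|_2^2-Ca^2\ell$. For the third, write

$$\begin{aligned}2Lv+B(v,v)={}&a^2\{2Lv_1+B(v_0,v_0)\}+2a^3\{Lv_2+B(v_1,v_0)\}\\&+2a^4B(v_2,v_0)+a^4B(v_*,v_*).\end{aligned}$$

By (A.9), the first two terms have norm at most $Ca^2s\,\ell^{1/2}$. The third has norm at most $Ca^4\ell^2$. Since $a^2\le s^{3/2}$, it suffices to prove that $\|B(1+m,1+m)\|_*\le Cs^{-1/2}\ell^{1/2}$.

First, $\|B(1,1)\|_*=1$. Next, let $z'=(x,y)\in\mathcal C$ and $z=(z_1,z_2)\in Q$, with $u=|z-z'|^2>3/2$. Both coordinates of $z-z'$ then exceed $2^{-1/2}$, and

$$2-u\ge D(z)+y,\qquad\text{where }D(z)=(1-z_1)+(1-z_2). \tag{A.11}$$

It follows that $B(\delta_{z'},1)(u)\le C(2-u)I(2-u\ge y)$, which has norm at most $C\ell^{1/2}$. Thus $\|B(m,1)\|_*\le C\ell^{3/2}$.

Finally, $g(x)=\|m(x,\cdot)\|_2$ is at most $Cx^{-5/4}I(x\ge cs)$. Therefore $\int g(x)g(x+\tau)\,dx\le Cs^{-1/4}(s+|\tau|)^{-5/4}$. The Cauchy-Schwarz inequality in $y$ gives

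$$\begin{aligned}B(m,m)(u)&\le\iint g(x)g(x')\,\big(u-(x-x')^2\big)_+^{-1/2}\,dx\,dx'\\&\le Cs^{-1/4}\int_0^{\sqrt u}\frac{(s+\tau)^{-5/4}}{(u-\tau^2)^{1/2}}\,d\tau\le\frac{Cs^{-1/2}}{(s^2+u)^{1/2}}.\end{aligned}$$

For the last step, split the integral at $\sqrt u/2$. Since $B(m,m)$ vanishes for $u>1$, its norm is at most $Cs^{-1/2}\ell^{1/2}$. ■

PROOF OF THEOREM 1(b): Take $a=c_0s^{3/4}$, with $c_0$ so small that $\|v\|_\infty\le1$. Then $f\in\mathcal F$. By (A.3) and Lemma A.4, $\chi(f)\le Cs^{5/2}\ell^{1/2}$ and $d(f)\ge cs^{3/4}$. Choose $s$ to be a small multiple of $\varepsilon^{2/5}(\log(1/\varepsilon))^{-1/5}$. ■

PROOF OF THEOREM 2: Use (A.10) with $s=n^{-2/5}(\log n)^{-1/5}$ and $a$ a large constant multiple of $a_n$. Then $a=o(s^{3/4})$, and Lemma A.4 gives

$$d(f)\ge a_n,\qquad\|v\|_\infty\to0,\qquad n\chi(f)\to0.$$

Center $W$ so that $\int WB_0=0$. Define $Tq(z)=\int_QW(|z-z'|^2)q(z')\,dz'$, and put $\sigma_1=\|T1\|_2$ and $\sigma_2^2=\int W^2B_0$. Norms of functions of $z$ are taken on $Q$. By (A.1), for $n\ge3$,

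$$\mathrm{Var}_0\,U_n(W)\ge\sigma_1^2/n+\sigma_2^2/n^2. \tag{A.12}$$

We claim that, uniformly in $W$,

$$\|Tv\|_2^2=o(\sigma_1^2+\sigma_2^2/n). \tag{A.13}$$

*The trend.* We have $Tv_0(z)=\int W\,B(\delta_z,v_0)\,du$. Let $q$ be the approximate solution for $B(\delta_z,v_0)$. Since $\int W\,Lq=\int q\,T1$, (A.8) and (A.9) give

$$a|Tv_0(z)|\le Cas^{-3/4}\sigma_1+Cas\,\ell^{1/2}\sigma_2=o(\sigma_1+n^{-1/2}\sigma_2).$$

*The correction.* Since $a^2\ell=o(n^{-1/2})$, it is enough to show that $\|Tv_*\|_2\le C\ell\sigma_2$. The Hilbert-Schmidt norm of $T$ is $\sigma_2$, which takes care of the bounded part of $v_*$.

For $v_{j,s}$, split $W$ at $u=3/2$. We have $\int_0^{3/2}W^2\le C\sigma_2^2$. By Minkowski's inequality and (A.8), the lower part contributes at most $C\ell\sigma_2$.

For $u>3/2$, the circle of squared radius $u$ about $z$ meets $[0,1/10]^2$, if at all, in the graph of a decreasing function $y(x)$ with bounded derivative. Along this graph,

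$$B(\delta_z,v_{j,s})(u)=-\int\frac{(\partial_x\psi_{j,s})(x,y(x))}{2(z_2-y(x))}\,dx.$$

Write the numerator as $\frac d{dx}\psi_{j,s}(x,y(x))-y'(x)\,\partial_y\psi_{j,s}$ and integrate by parts. The result is bounded by $C\int dx/x$, taken over the set where $cy(x)^2\le x\le y(x)^2$. Since $y$ decreases, any two points of this set have ratio at most $1/c$. Hence $|B(\delta_z,v_{j,s})(u)|\le C$.

By (A.11), this quantity vanishes unless $2-u\ge D(z)+\sqrt s/20$. The Cauchy-Schwarz inequality with weight $B_0$ now bounds the upper part of $Tv_{j,s}(z)$ by $C\sigma_2/(D(z)+\sqrt s)$. This function has $L^2$ norm at most $C\sigma_2\ell^{1/2}$, which proves (A.13).

*The coupling.* Let $(X_i,X_i')$ be independent maximal couplings of the uniform density and $f$. On the event $X_i\ne X_i'$, each coordinate has a subdensity bounded by $\|v\|_\infty$. The difference of the two pair statistics is a U-statistic with kernel

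$$\Delta=W(|X_1'-X_2'|^2)-W(|X_1-X_2|^2).$$

We have $|E\Delta|\le\sigma_2\chi(f)=o(\sigma_2/n)$ and $E\Delta^2\le C\|v\|_\infty\sigma_2^2$. Moreover,

$$E(\Delta\mid X_1,X_1')=T1(X_1')-T1(X_1)+Tv(X_1')$$

has second moment at most $C(\|v\|_\infty\sigma_1^2+\|Tv\|_2^2)$. Now (A.1), (A.12) and (A.13) give (3.1).

For the resampling estimator, use the same $R$ random pairs of indices in both samples. This adds at most $E\Delta^2/R=o(\sigma_2^2/R)$ to the mean squared difference. The null variance becomes $(1-1/R)\mathrm{Var}_0\,U_n(W)+\sigma_2^2/R$, which is at least as large as each of $\mathrm{Var}_0\,U_n(W)$ and $\sigma_2^2/R$. So (3.1) still holds. ■

## APPENDIX B. PROOFS OF THE UPPER BOUNDS

Here $W$ is again a function of distance, identified with a radial function on $\mathbb R^2$. Inside an expectation it stands for $W(|X_1-X_2|)$. Fourier transforms are $\hat p(\xi)=\int e^{i\xi\cdot z}p(z)\,dz$. Constants may depend on $M$ and on a fixed $\gamma\in(1/2,1)$.

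**Lemma B.1.** For each $0<s<1/2$ there is a continuous $W$ with the following properties. Let $f=1+v\in\mathcal F$ and $J=\iint W(|z-z'|)v(z)v(z')\,dz\,dz'$. Then $J\ge0$, and

$$E_fW-E_0W\ge J/2-Cs^{3/2},\qquad d(f)^2\le C(J+s^2), \tag{B.1}$$

$$E_fW^2\le Cs^{\gamma-3},\qquad\mathrm{Var}_f\,E_f(W\mid X_1)\le C(J+s^{3/2}). \tag{B.2}$$

PROOF OF LEMMA B.1: *A kernel on the line.* We first construct a positive definite kernel whose convolution with $I_{[0,1]}$ is nearly constant on $[0,1]$.

Let $G(\lambda)=(1-i\lambda)^{-\gamma}$, the transform of a gamma density on $(0,\infty)$. Its argument is $\theta=\gamma\arctan\lambda$. Put

$$A=|G|/\cos\theta,\qquad\rho=1-G/A=-ie^{i\theta}\sin\theta.$$

Then $|\rho|\le\rho_0=\sin(\gamma\pi/2)<1$. Define the even function

$$\omega(\lambda)=A(s\lambda)\Big[1+2\,\mathrm{Re}\sum_{k\ge1}\rho(s\lambda)^ke^{ik\lambda}\Big].$$

The bracket is a Poisson kernel, bounded above and away from zero. With $\alpha(\lambda)=(1+s|\lambda|)^{-\gamma}$, and using $A(0)=1$ and $\rho(0)=0$, we obtain

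$$\omega\asymp\alpha,\qquad|\omega-1|\le C\min(1,s|\lambda|),\qquad|\omega'|\le C\alpha\min(1,s(1+|\lambda|)). \tag{B.3}$$

Let $A_k$ be the inverse transform of $A\rho^k$. The $L^2$ norms of $A\rho^k$ and its first derivative, and the $L^1$ norm of its third derivative, are at most $C(1+k)^3\rho_0^k$. The same bound therefore holds for $\|A_k\|_1$ and $\sup_x|x^3A_k(x)|$. The inverse transform of $\omega$ is

$$K(x)=\frac1sA_0\Big(\frac xs\Big)+\frac1s\sum_{k\ge1}\Big[A_k\Big(\frac{x-k}s\Big)+A_k\Big(\frac{-x-k}s\Big)\Big],$$

and $\|K\|_1\le C$. Now $A_0$ is even, and $A_0-A_1$ is the gamma density, which vanishes on the negative axis. Hence, for $0<x<1$,

$$K(x)=s^{-1}\big[A_0(x/s)+A_0((1-x)/s)\big]+O(s^2).$$

The bounded function $g=K*I_{[0,1]}$ thus has derivative $K(x)-K(1-x)=O(s^2)$ on $(0,1)$. It follows that $g(x)g(y)$ is constant on $Q$ up to $O(s^2)$.

*The radial kernel.* Put $\Lambda=s^{-3/2}$, and let $W$ have the two-dimensional transform

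$$\Omega(\xi)=\omega(|\xi|)\,(1+|\xi|^2/\Lambda^2)^{-3/4}.$$

This is positive, bounded and integrable. So $W$ is continuous and $J=(2\pi)^{-2}\int\Omega|\hat v|^2\ge0$. Also

$$E_fW^2\le C\int\Omega^2\le Cs^{-2\gamma}\Lambda^{2-2\gamma}=Cs^{\gamma-3}.$$

Let $e=W*I_Q-g\otimes g$. We claim that

$$\int|\hat e|^2/\Omega\le Cs^{3/2}. \tag{B.4}$$

We have $\hat e=[\Omega(\xi)-\omega(\xi_1)\omega(\xi_2)]\hat I_Q$ and $|\hat I_Q|\le C(1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}$. By symmetry, it suffices to consider $|\xi_2|\le\xi_1=\lambda$. There $0\le|\xi|-\lambda\le\xi_2^2/\lambda$, and (B.3) bounds the bracket by

$$C\alpha(\lambda)\Big[\min(1,\lambda/\Lambda)+\min(1,s(1+\lambda))\min(1,\xi_2^2/\lambda)+\min(1,s|\xi_2|)\Big].$$

After integration in $\xi_2$, the region $\lambda\le\Lambda$ contributes at most

$$C\int_0^\Lambda\left[\frac{\lambda^2}{\Lambda^2}+\frac{\min(1,s(1+\lambda))^2}{(1+\lambda)^{1/2}}+s\min(1,s\lambda)\right]\frac{d\lambda}{(1+\lambda)^2}\le C(\Lambda^{-1}+s^{3/2}+s^2\ell).$$

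In the region $\lambda>\Lambda$ we have $\alpha(\lambda)\le(\Lambda/\lambda)^\gamma$. Its contribution is at most $C\int_\Lambda^\infty(\lambda/\Lambda)^{3/2-\gamma}\lambda^{-2}\,d\lambda\le C/\Lambda$. This proves (B.4).

*The inequalities.* Since $\int v=0$, the Cauchy-Schwarz inequality and (B.4) give

$$E_fW-E_0W=J+2\int ev+O(s^2)\ge J-Cs^{3/4}J^{1/2}-Cs^2.$$

This yields the first part of (B.1).

On $Q$, the function $W*f$ equals a constant plus $e+W*v+O(s^2)$. Since $\Omega$ is bounded, $\|e\|_2^2\le Cs^{3/2}$ and $\|W*v\|_2^2\le CJ$. This yields the second part of (B.2).

Finally, after subtracting a constant, a 1-Lipschitz function $\phi$ on $Q$ extends to $\mathbb R^2$ with bounded Lipschitz constant and bounded $L^2$ norm. Convolve it with a Schwartz mollifier of scale $s$ whose transform is supported in $|\xi|\le1/s$. This changes $\phi$ by $O(s)$ uniformly, and $\Omega\ge c$ on that support. Hence $|\int\phi v|\le C(J^{1/2}+s)$. ■

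PROOF OF THEOREM 1(a): We have $|E_fW-E_0W|\le\chi(f)(E_0W^2)^{1/2}$. Lemma B.1 gives

$$d(f)^2\le C\big(s^{3/2}+\chi(f)\,s^{(\gamma-3)/2}\big).$$

If $\chi(f)$ is small and positive, take $s=\chi(f)^{2/(6-\gamma)}$. Then $d(f)\le C\chi(f)^{3/(12-2\gamma)}$, and the exponent tends to $3/10$ as $\gamma\to1$. If $\chi(f)=0$, let $s\to0$. The remaining case follows because $d$ is bounded. ■

PROOF OF THEOREM 3: Take $s=n^{-2/(6-\gamma)}$, with $\gamma$ so close to one that $s^{3/4}\le n^{-3/10+\eta/2}$. Let $W_n$ be smooth and within $s^2$ of the kernel of Lemma B.1 on $[0,\sqrt2]$. By (A.1) and (B.2),

$$\mathrm{Var}_f\,U_n(W_n)\le C\left(\frac{J+s^{3/2}}n+\frac{s^{\gamma-3}}{n^2}+s^4\right)\le Cs^{3/2}(J+s^{3/2}).$$

In particular, the null standard deviation is $O(s^{3/2})$. The size of the test is at most $(\log n)^{-2}$.

If $d(f)\ge n^{-3/10+\eta}$, then (B.1) gives $J\ge cn^\eta s^{3/2}$ for large $n$. The mean of $U_n(W_n)$ then exceeds its null mean by at least $J/4$. This is of larger order than $s^{3/2}\log n$. By Chebyshev's inequality, the probability of acceptance is at most $Cs^{3/2}/J\le Cn^{-\eta}$. ■

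PROOF OF COROLLARY: For the lower bound, Theorem 1(b) provides $f_R$ with $d(f_R)\ge a_R$ and $R\chi(f_R)^2\to0$. The chi-square divergence between the two laws of the data is $(1+\chi(f_R)^2)^R-1$, which tends to zero. Hence so does their total variation distance.

For the upper bound, average the kernel of Lemma B.1 over the data, with $s=R^{-1/(6-\gamma)}$. By (B.2), the variance of the average is at most $Cs^3$ throughout $\mathcal F$. For $\gamma$ close to one, (B.1) shows that its mean under the alternatives exceeds the null mean by at least $cR^\eta s^{3/2}$. Reject when the excess is above $s^{3/2}\log R$, and apply Chebyshev's inequality. ■

PROOF OF PROPOSITION: For $|z|\le1$,

$$E_0W(|z-X_1|)=\Big(\frac{|z|^2}2+\frac14\Big)+\frac{1-|z|^2}2=\frac34.$$

Let $v=f-1/\pi$ on the disc, $\mu=\int zv(z)\,dz$ and $p=-(\log|\cdot|)*v$. Then $W*v=p-\mu\cdot z$ up to a constant, and

$$J:=E_fW-E_0W=\int pv-|\mu|^2.$$

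Put $q=\mu\cdot z$ inside the disc and $q=\mu\cdot z/|z|^2$ outside. We have $-\Delta p=2\pi v$, and $\nabla p=O(|z|^{-2})$ at infinity. Green's formula and direct integration give

$$\int|\nabla p|^2=2\pi\int pv,\qquad\int\nabla p\cdot\nabla q=\int|\nabla q|^2=2\pi|\mu|^2.$$

Therefore $J=(2\pi)^{-1}\int|\nabla(p-q)|^2$.

If $\phi$ vanishes outside the disc, then $\int\phi v=(2\pi)^{-1}\int\nabla\phi\cdot\nabla(p-q)$, so $d(f)^2\le CJ$. Poincaré's inequality gives $\mathrm{Var}_f\,E_f(W\mid X_1)\le CJ$, and $E_fW^2\le C$ because $W$ is locally square integrable in the plane. By (A.1),

$$\mathrm{Var}_f\,U_n(W)\le C(J/n+n^{-2}).$$

Choose $c_n\to\infty$ with $c_n=o(na_n^2)$, and apply Chebyshev's inequality under the null hypothesis and under the alternatives. ■
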